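\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\A}{\mathcal A}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dd}{\,\mathrm d}

\begin{document}
\begin{center}
{\bfseries\large Deterministic Equivalents and Fluctuations for Gaussian\\ KL-Unbalanced Optimal Transport with Arbitrary Populations\par}
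\vspace{6pt}
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
We consider the covariance action of Gaussian Kullback--Leibler unbalanced optimal transport (KL-UOT) between two independent sample covariance matrices. Yang and Zhang found its first-order limit for Gaussian samples, equal penalties, and identity or Haar-rotated populations. They left general population pairs and second-order fluctuations open, and we settle both questions. For every pair of positive-semidefinite populations, all dimensions and sample sizes, and all penalties, we give an explicit deterministic equivalent with a nonasymptotic error bound under a fourth-moment condition. For bounded spectra, comparable penalties and proportional dimension $p$, the error in the normalized action has the optimal order $1/p$. In that regime we prove a central limit theorem with explicit mean and variance, valid at every aspect ratio and for fixed or growing penalties. For aspect ratios below one, inverting the deterministic equivalent gives a rate-optimal estimator of the population action at fixed penalties.
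\end{abstract}

{\small\noindent\textbf{Keywords.} sample covariance matrices; deterministic equivalents; central limit theorem; expected characteristic polynomials; Gaussian unbalanced optimal transport.\par}

\section{Introduction}

A nonlinear function of sample covariance matrices is biased at leading order once the dimension is comparable to the sample size. For spectral statistics of a single matrix, the Marchenko--Pastur law gives this bias and the Bai--Silverstein theorem gives the fluctuations around it \cite{BS04,BS10,NY}. Transport costs between Gaussian laws involve two matrices, and they depend on the relative position of the two eigenbases as well as on the spectra.

The cost studied here is the Gaussian case of entropy-transport with quadratic cost and KL marginal penalties \cite{LMS,Janati,YZclosed}. For $A_0,A_1\succ0$ and $\tau_0,\tau_1>0$, its covariance action is
\begin{equation}\label{eq:action}
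\A(A_0,A_1)=\min_{V_0,V_1\succ0}\Bigl\{d_B^2(V_0,V_1)+\sum_{i=0}^1\tau_i\KL\bigl(\N(0,V_i)\mid\N(0,A_i)\bigr)\Bigr\},
\end{equation}
where $d_B$ is the Bures--Wasserstein distance. We extend $\A$ to singular matrices by continuity and evaluate it at
\begin{equation}\label{eq:model}
S_i=\frac1{n_i}\sum_{k=1}^{n_i}\Sigma_i^{1/2}x_{ik}x_{ik}^\top\Sigma_i^{1/2},\qquad i=0,1,
\end{equation}
where the $x_{ik}\in\R^p$ are independent and isotropic. With $r_i=2/\tau_i$, the associated ridge product is
\[
\mathcal R=R_1^{1/2}R_0R_1^{1/2},\qquad R_i=r_iS_i(I+r_iS_i)^{-1}.
\]

Yang and Zhang \cite[Corollary~4.5 and Theorem~4.7]{YZ} proved that the empirical law of $\mathcal R$ converges to a free multiplicative convolution, and deduced the limit of $p^{-1}\A(S_0,S_1)$. They assume Gaussian data and a fixed common penalty. Their populations are either the identity or independently Haar-rotated, with spectra bounded away from zero and infinity, and no rate is given. Their concluding section poses two problems: general noncommuting populations, and the fluctuations of the two-sample log determinants. They obtain an estimator of the population cost at the scale $\tau\asymp p$, by transfer from balanced transport.

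Several neighboring results bear on these problems. Operator-valued free probability provides first-order equivalents for models built from random and deterministic matrices \cite{SV}. The closest two-sample central limit theorem (CLT) is that of Pereira, Mestre and Gregoratti \cite{PMG}. It covers finite sums of terms $\tr f(S_0)g(S_1)$ with analytic $f,g$, for well-conditioned populations and aspect ratios different from one. CLTs are also known for several sample covariance matrices with commuting populations \cite{LLY}, for regularized canonical correlations \cite{YP}, and for the mutual information of Gaussian product channels \cite{ZS,ZZXS}. The action is not a finite sum of separated traces, and it involves $\mathcal R^{1/2}$, which is singular at a hard edge. On the statistical side, Tiomoko and Couillet \cite{TC} estimate the balanced cost consistently when $p<n_i$, and Chen, Li, Tian and Zhu \cite{CLTZ} obtain its optimal sample complexity when one population is known. Neither work treats finite penalties.

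We prove four results.
\begin{enumerate}[label=(\roman*),leftmargin=2.2em]
\item \textit{Pencil representation.} For arbitrary penalties, $\A$ is an explicit signed mixture of the functions $\log\det(I+aA_0+bA_1+cA_0A_1)$ with $a,b,c\ge0$ (Theorem~\ref{thm:rep}).
\item \textit{Arbitrary population pairs.} A convex problem in two scalar variables defines a deterministic equivalent $\bar\A$. Theorem~\ref{thm:main} bounds $\A(S_0,S_1)-\bar\A$ in $L^2$, with no restriction on $p$, $n_i$, $\Sigma_i$ or $\tau_i$ and without independence of coordinates. In the setting of \cite{YZ} the error is $O(1)$, in place of $o(p)$. At fixed penalties it grows only polylogarithmically with $\|\Sigma_i\|$ and $p/n_i$. Corollary~\ref{cor:law} gives the corresponding law of $\mathcal R$.
\item \textit{Two-sample fluctuations.} For bounded, possibly singular populations and i.i.d.\ entries with four moments, $\A(S_0,S_1)-\bar\A$ is asymptotically Gaussian (Theorem~\ref{thm:clt}). Aspect ratio one and growing penalties are included. A lower bound on the variance shows that the order $O(1)$ in (ii) is sharp.
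\item \textit{Fixed-penalty estimation.} For aspect ratios below one, we estimate $p^{-1}\A(\Sigma_0,\Sigma_1)$ at the minimax rate $1/p$ (Theorem~\ref{thm:est}).
\end{enumerate}

The proofs borrow several ideas. Conditional expectations of determinants of rank-one sums are the mixed characteristic polynomials of Marcus, Spielman and Srivastava \cite{MSS}. Our lower bound for the expected determinant is a capacity inequality of the type introduced by Gurvits \cite{Gurvits}. Poisson weights, which give our upper bound, also appear in Zhao's work on skew-kernel matrices \cite{Zhao}. Martingale expansions of log determinants go back to Girko; see \cite{NV}. Replacing population terms by observations one at a time is used by Cheng and Montanari \cite{CM}, and variances of the form $-\log\det(I-\Gamma)$ occur in \cite{HLN}. The step that makes these tools apply to KL-UOT is a two-sample error bound that grows only like $\log^2c$ in the pencil parameter $c$. This bound can be integrated against the mixture in (i), so no local law at the hard edge is needed.

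Our results concern the action and the empirical law. The extreme eigenvalues of $\mathcal R$, which \cite{YZ} treats for identity populations, are not considered.

Section~\ref{sec:pencil} contains the deterministic identities. Sections~\ref{sec:first} and~\ref{sec:clt} give the first- and second-order theory, and Section~\ref{sec:est} constructs the estimator. Two auxiliary lemmas are proved in Appendix~\ref{app}.

\section{Pencil formulation of Gaussian KL-UOT}\label{sec:pencil}

By symmetry we assume $\tau_0\ge\tau_1$, and we put $\bar r=(r_0+r_1)/2$ and $d=(r_1-r_0)/2\ge0$. For matrices, $\|\cdot\|$ is the operator norm and $\ip\cdot\cdot$ is the Frobenius inner product. For random variables, $\|\cdot\|_2$ is the $L^2$ norm. The $p\times p$ blocks of a $2p\times2p$ matrix $Q$ are written $Q[j,l]$, with $j,l\in\{0,1\}$.

\subsection{Finite-dimensional Gaussian identities}

We use the following facts from \cite[Proposition~2.1 and Theorem~2.2]{YZ}; see also \cite{YZclosed}.

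\begin{proposition}\label{prop:YZ}
Let $A_0,A_1\succ0$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.2em]
\item The minimum in \eqref{eq:action} is attained at a pair $V_0$, $V_1=LV_0L$ with $L\succ0$ and
\[
V_0^{-1}=A_0^{-1}+r_0(I-L),\qquad V_1^{-1}=A_1^{-1}+r_1(I-L^{-1}).
\]
\item Put $C_i=A_i^{-1}+r_iI$ and $s_j=d+\sqrt{d^2+\lambda_j(C_0C_1)}$. Then $s_j>r_1$ and
\[
\A(A_0,A_1)=\sum_i\frac{\tau_i}2\log\det A_i+\frac{\tau_0-\tau_1}2\Bigl(\sum_j\log s_j-\log\det C_1\Bigr)+\frac{\tau_0+\tau_1}2\sum_j\log(s_j-r_1).
\]
\end{enumerate}
\end{proposition}

\subsection{Integral representation}

For $\theta=(a,b,c)\in[0,\infty)^3$ and $A_0,A_1\succeq0$, set
\[
D_\theta(A_0,A_1)=\det(I+aA_0+bA_1+cA_0A_1),\qquad \Lambda_\theta=\log D_\theta.
\]
With $\mathsf M=(aI+cA_1)(I+bA_1)^{-1}\succeq0$, we have
\begin{equation}\label{eq:factor}
D_\theta(A_0,A_1)=\det(I+bA_1)\det(I+\mathsf M^{1/2}A_0\mathsf M^{1/2})\ge1.
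\end{equation}
Consequently, for $y\in\R^p$ and $G=\mathsf M^{1/2}(I+\mathsf M^{1/2}A_0\mathsf M^{1/2})^{-1}\mathsf M^{1/2}$,
\begin{equation}\label{eq:rankone}
D_\theta(A_0+yy^\top,A_1)=D_\theta(A_0,A_1)(1+y^\top Gy),\qquad 0\preceq G\preceq aI+cA_1.
\end{equation}
By transposition, both formulas also hold with $(a,A_0)$ and $(b,A_1)$ exchanged.

Define a finite signed measure $\nu$ on $[0,\infty)^3$ by
\begin{equation}\label{eq:nu}
\begin{gathered}
\int\phi\dd\nu=\frac{\tau_0+\tau_1}2\phi(r_0,r_1,0)-\frac{\tau_0-\tau_1}2\phi(0,r_1,0)-\int_0^\infty\phi(r_0,r_1,\bar r^2+t^2)\,\omega(t)\dd t,\\
\omega(t)=\frac2\pi\,\frac{t^2}{(t^2+d^2)(t^2+\bar r^2)}.
\end{gathered}
\end{equation}

\begin{theorem}[Pencil representation]\label{thm:rep}
For $A_0,A_1\succ0$,
\begin{equation}\label{eq:rep}
\A(A_0,A_1)=\int\Lambda_\theta(A_0,A_1)\dd\nu(\theta).
\end{equation}
The right side is continuous on pairs of positive-semidefinite matrices.
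\end{theorem}

\begin{proof}
Let $F_i=\log\det(I+r_iA_i)$, and let $x_j\in(0,1/(r_0r_1))$ be the eigenvalues of $C_0^{-1}C_1^{-1}$. Put $g(x)=\sqrt{d^2+1/x}$ and $z(x)=g(x)-\bar r$. Then $(z+r_0)(z+r_1)=1/x$ and $s_j=z(x_j)+r_1$. Since $\log\det A_i=F_i-\log\det C_i$, Proposition~\ref{prop:YZ}(ii) becomes
\begin{equation}\label{eq:psi}
\A=\frac{F_0}{r_0}+\frac{F_1}{r_1}-\sum_j\psi(x_j),\qquad \psi(x)=\sum_i\frac1{r_i}\log\Bigl(1+\frac{r_i}{z(x)}\Bigr).
\end{equation}
We have $\psi(0+)=0$, and differentiation gives
\[
\psi'(x)=\frac1{xz(x)}=\frac{2\bar r}{1-r_0r_1x}+\frac1{x(g(x)+\bar r)}.
\]
The identity $\frac2\pi\int_0^\infty t^2(t^2+g^2)^{-1}(t^2+\bar r^2)^{-1}\dd t=(g+\bar r)^{-1}$, valid for $g\ge0$, now yields $\int\omega=1/r_1$ and
\[
\psi(x)=-\Bigl(\frac1{r_0}+\frac1{r_1}\Bigr)\log(1-r_0r_1x)+\int_0^\infty\log\bigl(1+(t^2+d^2)x\bigr)\omega(t)\dd t.
\]
For $u\ge-r_0r_1$ we have
\begin{equation}\label{eq:logtransform}
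\sum_j\log(1+ux_j)=\Lambda_{(r_0,r_1,r_0r_1+u)}(A_0,A_1)-F_0-F_1.
\end{equation}
Substitute these formulas in \eqref{eq:psi} and use $r_0r_1+d^2=\bar r^2$. The coefficient of $F_0$ vanishes and that of $F_1$ is $1/r_1-1/r_0$, which gives \eqref{eq:rep}. Continuity follows from \eqref{eq:factor} and dominated convergence.
\end{proof}

For singular arguments, \eqref{eq:rep} is our definition of $\A$. With equal penalties it agrees, by continuity, with the extension in \cite[Definition~4.1]{YZ}.

\subsection{Linearization and the variational problem}

Put $\gamma=\sqrt{|ab-c|}$. Let $\varepsilon=1$ if $ab\ge c$, and $\varepsilon=-1$ otherwise. Define
\[
T_\theta(A_0,A_1)=\begin{pmatrix}aA_0&\gamma A_0^{1/2}A_1^{1/2}\\ \varepsilon\gamma A_1^{1/2}A_0^{1/2}&bA_1\end{pmatrix}.
\]

\begin{lemma}[Linearization]\label{lem:lin}
Let $T=T_\theta(A_0,A_1)$ and $W=\diag(U_0,U_1)\succeq0$. Then
\begin{equation}\label{eq:lin}
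\det(I+WT)=D_\theta(A_0^{1/2}U_0A_0^{1/2},A_1^{1/2}U_1A_1^{1/2}).
\end{equation}
The matrix $Q(W)=T(I+WT)^{-1}$ has symmetric diagonal blocks, and for $v\in\R^{2p}$,
\begin{equation}\label{eq:accretive}
v^\top Q(W)v\ge|W^{1/2}Q(W)v|^2,\qquad \|Q(W)\|\le\|T\|+\|T\|^2\|W\|.
\end{equation}
The function $f(v_0,v_1)=\Lambda_\theta(e^{v_0}A_0,e^{v_1}A_1)$ satisfies $0\le\partial_if\le p$ and $0\preceq\nabla^2f\preceq\frac p2I$.
\end{lemma}

\begin{proof}
Put $B_i=A_i^{1/2}U_iA_i^{1/2}$. By Sylvester's identity, the left side of \eqref{eq:lin} is the determinant of $\bigl(\begin{smallmatrix}I+aB_0&\gamma B_1\\ \varepsilon\gamma B_0&I+bB_1\end{smallmatrix}\bigr)$. The blocks in the first column commute, so this equals $\det((I+aB_0)(I+bB_1)-\varepsilon\gamma^2B_0B_1)=D_\theta(B_0,B_1)$.

With $J=\diag(I,\varepsilon I)$ we have $T^\top=JTJ$, and hence $Q^\top=JQJ$. The symmetric part of $T$ is positive semidefinite: it is block diagonal if $\varepsilon=-1$, and $\gamma^2\le ab$ if $\varepsilon=1$. Writing $v=(I+WT)w$ gives $v^\top Qv=w^\top Tw+|W^{1/2}Qv|^2$. The norm bound follows from
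\[
Q=T-TW^{1/2}(I+W^{1/2}TW^{1/2})^{-1}W^{1/2}T,
\]
in which the inverse is a contraction.

A real matrix with positive-semidefinite symmetric part has nonnegative principal minors. By \eqref{eq:lin}, the polynomial $D_\theta(zA_0,wA_1)$ therefore has nonnegative coefficients, so $f$ is convex. By \eqref{eq:factor}, as a function of $v_i$ alone, $f$ is a constant plus $\sum_{j\le p}\log(1+t_je^{v_i})$ with $t_j\ge0$. Hence $0\le\partial_if\le p$ and $\partial_i^2f\le p/4$, which together with convexity bounds the Hessian.
\end{proof}

\begin{definition}[Deterministic equivalent]\label{def:de}
Let $\chi(\delta)=\delta-1-\log\delta$. Set
\begin{equation}\label{eq:de}
\bar\Lambda_\theta=\min_{\delta_0,\delta_1>0}\bigl\{\Lambda_\theta(\delta_0\Sigma_0,\delta_1\Sigma_1)+n_0\chi(\delta_0)+n_1\chi(\delta_1)\bigr\},\qquad \bar\A=\int\bar\Lambda_\theta\dd\nu(\theta).
\end{equation}
\end{definition}

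The objective is strictly convex and coercive in $(\log\delta_0,\log\delta_1)$. Its minimizer is therefore unique and continuous in $\theta$, and we denote it by $\delta_i=\delta_i(\theta)$. The integral converges because $0\le\bar\Lambda_\theta\le\Lambda_\theta(\Sigma_0,\Sigma_1)$. Write
\[
T^\theta=T_\theta(\delta_0\Sigma_0,\delta_1\Sigma_1),\qquad Q^\theta=T^\theta(I+T^\theta)^{-1}.
\]
To measure errors, put $n=\min(n_0,n_1)$, $\Pi=\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2}$, and, for $U\succeq0$,
\[
\|U\|_{(n)}=\frac{\tr U}n+\frac{\|U\|_F}{\sqrt n},\qquad s_\theta=a\|\Sigma_0\|_{(n)}+b\|\Sigma_1\|_{(n)}+c\|\Pi\|_{(n)},\qquad \ell(s)=\log^2(1+\sqrt s).
\]
The function $\ell$ increases and $\ell(s)/s$ decreases. Thus $\ell$ is subadditive, $\ell(s)\le s$, and $\ell(\lambda s)\le\max(1,\lambda)\ell(s)$.

\begin{lemma}[Stationarity]\label{lem:stat}
For $i=0,1$,
\[
\tr Q^\theta[i,i]=n_i(1-\delta_i),\qquad \max\Bigl\{1-\frac p{n_i},\frac1{1+s_\theta}\Bigr\}\le\delta_i\le1,\qquad \|Q^\theta[i,i]\|_F^2\le n_is_\theta^2.
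\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:lin}, the derivative of $\Lambda_\theta(\delta_0\Sigma_0,\delta_1\Sigma_1)$ in $\log\delta_i$ is $\tr Q^\theta[i,i]\in[0,p]$. This gives the identity and the bounds $1-p/n_i\le\delta_i\le1$. Comparing \eqref{eq:rankone} with \eqref{eq:lin} at $U_0=I+vv^\top$, $U_1=I$ shows that
\[
0\preceq Q^\theta[0,0]\preceq\delta_0\bigl(a\Sigma_0+c\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}\bigr).
\]
Taking traces gives $1-\delta_0\le\delta_0s_\theta$, and taking Frobenius norms gives the last bound. The case $i=1$ is symmetric.
\end{proof}

\section{Two-sample ridge products for arbitrary populations}\label{sec:first}

In this section $p,n_0,n_1\ge1$ and $\Sigma_0,\Sigma_1\succeq0$ are arbitrary.

\begin{assumption}[Quadratic forms]\label{ass:Q}
The vectors $x_{ik}$ are independent, $\E x_{ik}x_{ik}^\top=I$, and $\Var(x_{ik}^\top Bx_{ik})\le K\|B\|_F^2$ for every real matrix $B$.
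\end{assumption}

This holds for independent standardized coordinates with bounded fourth moments. We compare $\Lambda_\theta(S_0,S_1)$ with $\bar\Lambda_\theta$ by way of $\log\E D_\theta(S_0,S_1)$.

\subsection{Expected determinants}

The polynomial $D_\theta$ is affine along every rank-one direction in either argument. Hence, for a random vector $y$,
\[
\E D_\theta(A_0+yy^\top,A_1)=(1+\partial_z)D_\theta(A_0+z\,\E yy^\top,A_1)\big|_{z=0}.
\]
For independent $y_1,\dots,y_m$ with $\E y_ky_k^\top=U/n_0$, iteration gives, as in \cite{MSS},
\begin{equation}\label{eq:mss}
\E D_\theta\Bigl(A_0+\sum_{k\le m}y_ky_k^\top,A_1\Bigr)=(1+\partial_z/n_0)^mD_\theta(A_0+zU,A_1)\big|_{z=0}.
\end{equation}
The same formula holds in the second argument.

\begin{proposition}[Expected determinant]\label{prop:annealed}
Under Assumption~\ref{ass:Q},
\[
\bar\Lambda_\theta\le\log\E D_\theta(S_0,S_1)\le\bar\Lambda_\theta-\log(\delta_0\delta_1)\le\bar\Lambda_\theta+2\log(1+s_\theta).
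\]
\end{proposition}

\begin{proof}
Let $F(z,w)=D_\theta(z\Sigma_0,w\Sigma_1)$, which has nonnegative coefficients. By \eqref{eq:mss},
\[
\E D_\theta(S_0,S_1)=(1+\partial_z/n_0)^{n_0}(1+\partial_w/n_1)^{n_1}F(0,0).
\]

\emph{Upper bound.} Applying $(1+\partial_z/m)^m$ at zero sends $z^j$ to $(m)_j/m^j$, where $(m)_j$ is the falling factorial. Let $\pi_\lambda(k)=e^{-\lambda}\lambda^k/k!$. The continuous function $\lambda\max_k\pi_\lambda(k)$ increases, because it equals $e^{-\lambda}\lambda^{k+1}/k!$ on $[k,k+1]$. So for $0<\delta\le1$ and $j\le m$,
\[
\frac{(m)_j}{m^j}=\delta^je^{m\chi(\delta)}\frac{\pi_{m\delta}(m-j)}{\pi_m(m)}\le\delta^{j-1}e^{m\chi(\delta)}.
\]
For $j>m$ the left side is zero. Apply this bound to each monomial of $F$, with $\delta=\delta_i$, and then use Lemma~\ref{lem:stat}.

\emph{Lower bound.} Let $\mathbb H$ be the open upper or lower half-plane. If a polynomial $g$ has no zero in $\mathbb H$, then neither does $g+g'/m$. Indeed, $g'/g$ is nonreal on $\mathbb H$ unless $g$ is constant.

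Now let $g\ne0$ be real-rooted with nonnegative coefficients. Each $g_k=(1+\partial/m)^kg$ is of the same kind, and so is log-concave on $(0,\infty)$. Assume $g(0)>0$. Given $z\ge0$, put $e=g_{k-1}'(z)/(mg_{k-1}(z))$ and $\delta=1/(1+e)$. Then $\log(1+e)=\delta e+\chi(\delta)$, so concavity gives
\[
\log g_k(z)=\log g_{k-1}(z)+\delta e+\chi(\delta)\ge\log g_{k-1}(z+\delta/m)+\chi(\delta).
\]
Iterating $m$ times from $z=0$ and using the convexity of $\chi$, we obtain
\begin{equation}\label{eq:cap}
\log g_m(0)\ge\inf_{\delta>0}\{\log g(\delta)+m\chi(\delta)\}.
\end{equation}

We apply \eqref{eq:cap} first to $g(z)=(1+\partial_w/n_1)^{n_1}F(z,0)$, and then to $F(\delta,\cdot)$ for each $\delta>0$. This gives the lower bound once both polynomials are known to be real-rooted. For $F(\delta,\cdot)$ that follows from \eqref{eq:factor}. For $g$, let $\Im z>0$ and write
\[
F(z,w)=\det(I+az\Sigma_0)\det\bigl(I+w\Sigma_1^{1/2}(bI+cz\Sigma_0)(I+az\Sigma_0)^{-1}\Sigma_1^{1/2}\bigr).
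\]
Since $\Im\frac{b+cz\lambda}{1+az\lambda}=(c-ab)\lambda\,\Im z/|1+az\lambda|^2$, the matrix multiplying $w$ has a semidefinite imaginary part whose sign depends only on $\theta$. Thus $F$ has no zero on $\mathbb C^+\times\mathbb H$ for one fixed choice of $\mathbb H$, and neither does $(1+\partial_w/n_1)^{n_1}F$. Let $w\to0$ in $\mathbb H$. Since $g(0)\ge1$, Hurwitz's theorem shows that $g$ has no zero in $\mathbb C^+$. Its coefficients are real, so it is real-rooted.
\end{proof}

\subsection{Concentration uniformly in the pencil}

\begin{proposition}[Pencil bound]\label{prop:pencil}
Under Assumption~\ref{ass:Q}, for every $\theta\in[0,\infty)^3$,
\[
\|\Lambda_\theta(S_0,S_1)-\bar\Lambda_\theta\|_2\le C_K\,\ell(s_\theta).
\]
\end{proposition}

\begin{proof}
Reveal the vectors one at a time, first those of sample $1$ and then those of sample $0$. Let $\E_k$ denote conditional expectation after $k$ steps, and put $Z_k=\E_kD_\theta(S_0,S_1)$. By Proposition~\ref{prop:annealed}, it suffices to bound $\sum_k\log(Z_k/Z_{k-1})$.

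Suppose that step $k$ reveals a vector $x$ of sample $i$. Let $D^\circ$ be the determinant with this vector deleted, and let $G$ be the corresponding matrix in \eqref{eq:rankone}. Then
\[
\frac{Z_k}{Z_{k-1}}=\alpha+x^\top Bx,\qquad \alpha=\frac{\E_{k-1}D^\circ}{Z_{k-1}},\qquad B=\frac{\Sigma_i^{1/2}\E_{k-1}[D^\circ G]\Sigma_i^{1/2}}{n_iZ_{k-1}}\succeq0,
\]
and $\alpha+\tr B=1$. We bound $B$ in two ways.

\emph{First bound.} Let $m$ be the number of vectors of sample $i$ that are hidden before step $k$. Let $\Phi(Y_1,\dots,Y_m)$ be the value that $Z_{k-1}$ would take if these vectors had second-moment matrices $Y_1,\dots,Y_m\succeq0$. This function is positive, symmetric, and affine in each argument, and $\Phi(Y,I,\dots,I)=Z_{k-1}(\alpha+\tr BY)$. For a unit vector $v$, formula \eqref{eq:mss} shows that
\[
\phi(t)=\Phi(I+tvv^\top,\dots,I+tvv^\top),\qquad t\ge-1,
\]
is affine, because $t$ enters its right side through a single rank-one direction. From $\phi(-1)\ge0$ we get $mZ_{k-1}v^\top Bv=\phi'(0)\le\phi(0)=Z_{k-1}$. Hence
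\begin{equation}\label{eq:B1}
\|B\|_F^2\le\|B\|\tr B\le1/m.
\end{equation}

\emph{Second bound.} We claim that $B\preceq\alpha U_i/n_i$, where
\[
U_0=a\Sigma_0+c\Sigma_0^{1/2}S_1\Sigma_0^{1/2},\qquad U_1=b\Sigma_1+(1+K)c\Pi.
\]
For $i=0$ this follows from \eqref{eq:rankone}, since $S_1$ is already known. For $i=1$ we have $G\preceq bI+cS_0$. As a function of one vector $x'$ of sample $0$, the determinant has the form $D^\circ=\alpha'+x'^\top B'x'$ with $\alpha'\ge0$ and $B'\succeq0$. By Cauchy--Schwarz and Assumption~\ref{ass:Q}, for a unit vector $v$,
\[
\E_{x'}[D^\circ(v^\top x')^2]\le\E_{x'}D^\circ+K\|B'\|_F\le(1+K)\E_{x'}D^\circ.
\]
Thus $\E_{k-1}[D^\circ S_0]\preceq(1+K)\Sigma_0\,\E_{k-1}D^\circ$, which proves the claim.

Put $u_i=\|U_i\|_{(n)}$. This number is known before sample $i$ is revealed. The claim gives $\alpha\ge1/(1+u_i)$ and $\|B\|_F^2\le u_i^2/n_i$. Together with \eqref{eq:B1}, summation over sample $i$ yields
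\[
\sum_k\|B\|_F^2\le\sum_{m=1}^{n_i}\min\Bigl\{\frac1m,\frac{u_i^2}{n_i}\Bigr\}\le2\log(1+u_i^2).
\]
The variable $\xi=x^\top Bx-\tr B$ is conditionally centered and has conditional variance at most $K\|B\|_F^2$. Since $1+\xi\ge1/(1+u_i)$,
\[
|\log(1+\xi)|\le C\log(2+u_i)|\xi|,\qquad|\log(1+\xi)-\xi|\le C\log(2+u_i)\xi^2.
\]
Split the sum of $\log(1+\xi)$ over sample $i$ into its martingale and predictable parts. Given the preceding vectors, its $L^2$ norm is at most
\[
C_K\log(2+u_i)\Bigl(\sqrt{\log(1+u_i^2)}+\log(1+u_i^2)\Bigr)\le C_K\ell(u_i).
\]

It remains to bound $u_i$. Clearly $u_1\le(1+K)s_\theta$. Let $Y=\Sigma_0^{1/2}S_1\Sigma_0^{1/2}$. From $\E(x^\top\Pi x)^2\le(1+K)(\tr\Pi)^2$ and independence,
\[
\E(\tr Y)^2\le(1+K)(\tr\Pi)^2,\qquad \E\|Y\|_F^2\le\|\Pi\|_F^2+(1+K)(\tr\Pi)^2/n_1.
\]
So $\|u_0\|_2\le C_Ks_\theta$, and $\ell(\lambda s)\le(1+\lambda)\ell(s)$ gives $\|\ell(u_0)\|_2\le C_K\ell(s_\theta)$.
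\end{proof}

\subsection{The action and the ridge-product law}

Put $\sigma=\|\Sigma_0\|_{(n)}+\|\Sigma_1\|_{(n)}+\|\Pi\|_{(n)}^{1/2}$. This quantity is bounded whenever $\|\Sigma_i\|$ and $p/n_i$ are bounded.

\begin{theorem}[General two-sample deterministic equivalent]\label{thm:main}
Under Assumption~\ref{ass:Q}, for all $p,n_0,n_1\ge1$, all $\Sigma_0,\Sigma_1\succeq0$ and all $\tau_0\ge\tau_1>0$,
\begin{equation}\label{eq:main}
\|\A(S_0,S_1)-\bar\A\|_2\le C_K\,\tau_0\log^2\bigl(1+\sqrt{\sigma/\tau_1}\bigr)\le C_K\frac{\tau_0}{\tau_1}\,\sigma.
\end{equation}
The constant depends only on $K$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:rep}, Proposition~\ref{prop:pencil} and Minkowski's inequality, it is enough to show that
\begin{equation}\label{eq:int}
\int\ell(s_\theta)\dd|\nu|(\theta)\le C\tau_0\,\ell(r_1\sigma).
\end{equation}
The atoms of $|\nu|$ have total mass $\tau_0$, and $s_\theta\le r_1\sigma$ at each. On the continuous part, $s_\theta\le r_1\sigma+(r_1^2+t^2)\sigma^2$. Subadditivity and $\ell(s^2)\le4\ell(s)$ give
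\[
\ell(s_\theta)\le5\ell(r_1\sigma)+\log^2(1+t\sigma).
\]
Also $\omega(t)\le C/(t^2+r_1^2)$. If $r_1\sigma\le1$, then
\[
\int_0^\infty\log^2(1+t\sigma)\,t^{-2}\dd t=C\sigma\le C'r_1^{-1}\ell(r_1\sigma).
\]
If $r_1\sigma>1$, the bound $\log(1+t\sigma)\le\log(1+r_1\sigma)+\log(1+t/r_1)$ gives the same estimate for the integral against $\omega$. This proves \eqref{eq:int}.
\end{proof}

We shall twice use the \emph{$m$-fold model}. It has Gaussian data and parameters $(mp,mn_i,I_m\otimes\Sigma_i)$. Passing to it multiplies $\bar\Lambda_\theta$ and $\bar\A$ by $m$, and leaves $s_\theta$ and $\sigma$ unchanged.

\begin{corollary}[Ridge-product law]\label{cor:law}
Put $\theta(t)=(r_0,r_1,r_0r_1(1+t))$. There is a unique probability measure $\bar\mu_p$ on $[0,1]$ such that
\[
\int\log(1+tx)\dd\bar\mu_p(x)=\frac1p\bigl(\bar\Lambda_{\theta(t)}-\bar\Lambda_{\theta(0)}\bigr),\qquad t\ge0.
\]
Let $p\to\infty$ under Assumption~\ref{ass:Q} with $K$ fixed, and suppose that $\sigma/\tau_1$ grows at most polynomially. Then the empirical spectral law $F^{\mathcal R}$ satisfies $W_1(F^{\mathcal R},\bar\mu_p)\to0$ almost surely. If in addition $\tau_0$ or $\sigma\tau_0/\tau_1$ is bounded, then $p^{-1}(\A(S_0,S_1)-\bar\A)\to0$ almost surely.
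\end{corollary}

\begin{proof}
By \eqref{eq:logtransform} and continuity, $F^{\mathcal R}$ satisfies the displayed identity with $\Lambda_\theta(S_0,S_1)$ in place of $\bar\Lambda_\theta$. By Proposition~\ref{prop:pencil}, any weak limit point of $\E F^{\mathcal R}$ in the $m$-fold model, as $m\to\infty$, can serve as $\bar\mu_p$.

The constant function and the functions $\log(1+tx)$, for rational $t>0$, span a dense subspace of $C[0,1]$. Indeed, expansion at $t=0$ shows that a signed measure annihilating them has no nonzero moment. This proves uniqueness. The almost-sure statements follow from this density, Proposition~\ref{prop:pencil} and Theorem~\ref{thm:main}, by Chebyshev's inequality and the Borel--Cantelli lemma.
\end{proof}

\begin{remark}[Recovery of the free case]
Fix the penalties. Suppose that $p/n_i\to c_i\in(0,\infty)$, that $\|\Sigma_i\|$ is bounded, and that the normalized mixed traces of $(\Sigma_0,\Sigma_1)$ converge. Polynomial approximation in \eqref{eq:factor} shows that the normalized objective in \eqref{eq:de} converges, locally uniformly by convexity. By Lemma~\ref{lem:stat} and dominated convergence, $\bar\mu_p$ and $\bar\A/p$ converge. Conditionally on the rotations, the model of \cite[Theorem~4.7]{YZ} is the special case in which the limiting pair is free.
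\end{remark}

\section{Gaussian fluctuations}\label{sec:clt}

\begin{assumption}[Proportional regime]\label{ass:P}
As $p\to\infty$, for a fixed $K$,
\[
K^{-1}\le p/n_i\le K,\qquad 0\preceq\Sigma_i\preceq KI,\qquad K^{-1}\le\tau_1\le\tau_0\le K\tau_1.
\]
All entries of the $x_{ik}$ are independent. Those of sample $i$ have a fixed law with mean zero, variance one and finite fourth moment $3+\kappa_i$.
\end{assumption}

The penalties may tend to infinity at any rate. In this section, constants may depend on $K$ and on the two entry laws.

\subsection{Mean and variance}

Define a $2\times2$ matrix $\Gamma=\Gamma(\theta,\theta')$ and two kernels by
\begin{gather*}
\Gamma[j,l]=\frac1{n_l}\ip{Q^\theta[j,l]}{Q^{\theta'}[j,l]},\qquad \mathsf g(\theta,\theta')=-\log\det(I_2-\Gamma),\\
\mathsf k(\theta,\theta')=\sum_{i=0}^1\frac{\kappa_i}{n_i}\sum_{\alpha=1}^pQ^\theta[i,i]_{\alpha\alpha}\,Q^{\theta'}[i,i]_{\alpha\alpha}.
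\end{gather*}
The asymptotic mean and variance will be
\begin{equation}\label{eq:mv}
\mathfrak m_p=-\frac12\int(\mathsf g+\mathsf k)(\theta,\theta)\dd\nu(\theta),\qquad
\mathfrak v_p=\iint(2\mathsf g+\mathsf k)(\theta,\theta')\dd\nu(\theta)\dd\nu(\theta').
\end{equation}
Put $\kappa_*=\min(0,\kappa_0,\kappa_1)\ge-2$.

\begin{lemma}[Stability]\label{lem:kernel}
For each $l$, one has $\sum_j|\Gamma[j,l]|\le\sqrt{(1-\delta_l(\theta))(1-\delta_l(\theta'))}<1$. Moreover,
\[
(|\mathsf g|+|\mathsf k|)(\theta,\theta')\le C\ell(s_\theta)\ell(s_{\theta'}),\qquad(|\mathsf g|+|\mathsf k|)(\theta,\theta)\le C\ell(s_\theta).
\]
The sequences $\mathfrak m_p$ and $\mathfrak v_p$ are bounded, and
\begin{equation}\label{eq:vlow}
\mathfrak v_p\ge(2+\kappa_*)\sum_i\frac1{n_i}\Bigl\|\int Q^\theta[i,i]\dd\nu(\theta)\Bigr\|_F^2.
\end{equation}
\end{lemma}

\begin{proof}
Sum the first inequality of \eqref{eq:accretive}, with $W=I$, over the basis vectors of block $l$. This gives $\sum_j\|Q^\theta[j,l]\|_F^2\le n_l(1-\delta_l)$, and the first claim follows by Cauchy--Schwarz.

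Hence $\mathsf g=\sum_{m\ge1}\tr\Gamma^m/m$. Each term is a positive-semidefinite kernel, by the Schur product theorem. For $\theta'=\theta$ and $s=s_\theta$, Lemma~\ref{lem:stat} gives $\tr\Gamma\le2s^2$ and $\tr\Gamma^m\le2(s/(1+s))^m$. Therefore
\[
\mathsf g(\theta,\theta)\le C\min\{s^2,\log(1+s)\}\le C\min\{\ell(s),\ell(s)^2\}.
\]
By Cauchy--Schwarz, both kernels are at most $C\sqrt{\mathsf g(\theta,\theta)\mathsf g(\theta',\theta')}$ in absolute value. Boundedness of $\mathfrak m_p$ and $\mathfrak v_p$ now follows from \eqref{eq:int}. To obtain \eqref{eq:vlow}, discard the terms with $m\ge2$, and bound the sum of the squared diagonal entries by the squared Frobenius norm.
\end{proof}

\subsection{Martingale expansion}

List the $N=n_0+n_1$ observations in a fixed order, and let $i=i(k)$ be the sample to which the $k$th one belongs. Let $P_0,P_1$ be the block projections in $\R^{2p}$. Let $y_k\in\R^{2p}$ be the $k$th vector $x$, divided by $\sqrt{n_i}$ and placed in block $i$. Thus $\E y_ky_k^\top=P_i/n_i$. Write $\E_k$ for conditional expectation given $y_1,\dots,y_k$, and set
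\[
\Omega_k=\Bigl\{\Bigl\|\sum_{h\le k}y_hy_h^\top\Bigr\|\le(2+\sqrt K)^2\Bigr\}.
\]
These events decrease. Under a finite fourth moment, the largest eigenvalue of an identity-population sample covariance matrix with aspect ratio tending to $c_0$ converges to $(1+\sqrt{c_0})^2$ \cite{YBK}. Applying this along subsequences gives $\Pr(\Omega_N)\to1$.

For a given $\theta$, take $T=T^\theta$ in Lemma~\ref{lem:lin} and define
\[
W_k=\sum_{h\le k}\frac{y_hy_h^\top}{\delta_{i(h)}}+\sum_{h>k}\frac{P_{i(h)}}{n_{i(h)}},\qquad Q_k=Q(W_k),\qquad Q_k^\circ=Q(W_{k-1}-P_i/n_i).
\]
Then $W_0=I$, $Q_0=Q^\theta$, and $\log\det(I+W_NT)=\Lambda_\theta(S_0,S_1)$. The matrix $Q_k^\circ$ is predictable. Put
\[
\xi_k(\theta)=\one_{\Omega_{k-1}}\bigl(y_k^\top Q_k^\circ y_k-n_i^{-1}\tr P_iQ_k^\circ\bigr),\qquad \eta_\theta=a+b+\sqrt c.
\]

\begin{proposition}[Second-order expansion]\label{prop:exp}
Under Assumption~\ref{ass:P}, for each $M$ and uniformly over $\eta_\theta,\eta_{\theta'}\le M$,
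\begin{align}
\E\one_{\Omega_N}\Bigl|\sum_k\E_{k-1}[\xi_k(\theta)\xi_k(\theta')]-(2\mathsf g+\mathsf k)(\theta,\theta')\Bigr|&\le C_M\,\eta_\theta\eta_{\theta'}\,p^{-1/2},\label{eq:qv}\\
\E\one_{\Omega_N}\Bigl|\Lambda_\theta(S_0,S_1)-\bar\Lambda_\theta-\sum_k\xi_k(\theta)+\tfrac12(\mathsf g+\mathsf k)(\theta,\theta)\Bigr|&\le\eta_\theta\,o(1).\label{eq:exp}
\end{align}
\end{proposition}

\begin{proof}
Constants may depend on $M$. Write $\eta=\eta_\theta$, and use primes for objects attached to $\theta'$. We have $\|T\|\le C\eta$ and $\delta_i\ge1/C$. All computations at step $k$ take place on $\Omega_{k-1}$, where \eqref{eq:accretive} gives $\|Q_{k-1}\|+\|Q_k^\circ\|\le C\eta$. Abbreviate $y=y_k$ and $Q^\circ=Q^\circ_k$, and set
\[
e_k=n_i^{-1}\tr P_i(Q^\circ-Q_0),\qquad \beta=(\delta_i+y^\top Q^\circ y)^{-1}=(1+e_k+\xi_k)^{-1}.
\]
The last equality uses Lemma~\ref{lem:stat}. By \eqref{eq:accretive}, both $1+e_k+\xi_k$ and $1+e_k$ are at least $\delta_i$. Also $\E_{k-1}\xi_k^2\le C\eta^2/p$. The resolvent identity gives $Q^\circ-Q_{k-1}=n_i^{-1}Q^\circ P_iQ_{k-1}$, which has norm $O(\eta^2/p)$. With the Sherman--Morrison formula,
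\begin{equation}\label{eq:dQ}
\Delta Q_k:=Q_k-Q_{k-1}=-\beta\,Q^\circ yy^\top Q^\circ+n_i^{-1}Q^\circ P_iQ^\circ+O(\eta^3p^{-2}).
\end{equation}
The remainder is predictable and is measured in operator norm.

\emph{Step 1: linear functionals.} Let $B$ be predictable with $\|B\|_F\le\rho$. Put $q=y^\top Q^\circ B^\top Q^\circ y$ and $\bar q=\E_{k-1}q$. Then $|\bar q|\le C\eta\rho p^{-1/2}$ and $\E_{k-1}(q-\bar q)^2\le C\eta^2\rho^2p^{-2}$. By \eqref{eq:dQ},
\[
\ip B{\Delta Q_k}=-\beta(q-\bar q)-(\beta-1)\bar q+O(\eta\rho p^{-3/2}).
\]
For $\beta^\circ=(1+e_k)^{-1}$ we have $|\beta-\beta^\circ|\le C|\xi_k|$, $|\E_{k-1}\beta-\beta^\circ|\le C/p$ and $|\beta^\circ-1|\le C|e_k|$. So the conditional mean of $\ip B{\Delta Q_k}$ is $O(\eta\rho p^{-1/2}(|e_k|+p^{-1}))$, and its conditional variance is $O(\eta^2\rho^2p^{-2})$. Put $u_k=\|\one_{\Omega_{k-1}}e_k\|_2$. For predictable $B_h$ with $\|B_h\|_F\le\rho$ on $\Omega_{h-1}$, it follows that
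\[
\Bigl\|\sum_{h\le k}\one_{\Omega_{h-1}}\ip{B_h}{\Delta Q_h}\Bigr\|_2\le C\eta\rho p^{-1/2}\Bigl(1+\sum_{h\le k}u_h\Bigr).
\]
Choosing $B_h=P_{i(k)}/n_{i(k)}$ gives $u_k\le C\eta p^{-1}(1+\sum_{h<k}u_h)$. Since $N\le Cp$, Gr\"onwall's lemma yields
\begin{equation}\label{eq:star}
u_k\le C\eta/p,\qquad\Bigl\|\sum_{h\le k}\one_{\Omega_{h-1}}\ip{B_h}{\Delta Q_h}\Bigr\|_2\le C\eta\rho p^{-1/2}.
\end{equation}
In particular, for every coordinate $\alpha$,
\begin{equation}\label{eq:diag}
\|\one_{\Omega_{k-1}}(Q_k^\circ-Q_0)_{\alpha\alpha}\|_2\le C\eta p^{-1/2},\qquad\|\one_{\Omega_{k-1}}(\beta-1)\|_2\le Cp^{-1/2}.
\end{equation}

\emph{Step 2: a Riccati recursion.} Define $\Gamma_k[j,l]=n_l^{-1}\ip{Q_k[j,l]}{Q'_k[j,l]}$, so that $\Gamma_0=\Gamma$. The increment of this entry is
\[
n_l^{-1}\bigl\{\ip{P_jQ'_{k-1}P_l}{\Delta Q_k}+\ip{P_jQ_{k-1}P_l}{\Delta Q'_k}+\ip{P_j\Delta Q_kP_l}{\Delta Q'_k}\bigr\}.
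\]
By \eqref{eq:star}, the stopped partial sums of the first two terms are $O(\eta\eta'/p)$ in $L^2$. By \eqref{eq:dQ}, the third inner product equals $\beta\beta'q_1q_2+O(\eta\eta'(1+|y|^2)/p)$, where
\[
q_1=y^\top(Q^\circ)^\top P_j\,Q^{\circ\prime}y,\qquad q_2=y^\top Q^\circ P_l\,(Q^{\circ\prime})^\top y.
\]
Up to $O(\eta\eta'/p)$, the conditional means of $q_1$ and $q_2$ are $\Gamma_{k-1}[j,i]$ and $(n_l/n_i)\Gamma_{k-1}[i,l]$. Their conditional standard deviations are $O(\eta\eta'p^{-1/2})$. The factors $\beta,\beta'$ are bounded and satisfy \eqref{eq:diag}. Hence the third term of the increment is $n_i^{-1}\Gamma_{k-1}[j,i]\Gamma_{k-1}[i,l]$, up to an $L^1$ error $O(\eta\eta'p^{-3/2})$.

Let $H_k=\diag(k_0/n_0,k_1/n_1)$, where $k_i$ counts the vectors of sample $i$ among the first $k$. We have shown that
\[
\Gamma_k=\Gamma+\sum_{h\le k}\Gamma_{h-1}\,\Delta H_h\,\Gamma_{h-1}+\mathcal E_k,\qquad\E\one_{\Omega_k}\|\mathcal E_k\|\le C\eta\eta'p^{-1/2}.
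\]
By Lemma~\ref{lem:kernel}, the absolute column sums of $H_k\Gamma$ are at most $1-1/C$. So $\bar\Gamma_k=\Gamma(I_2-H_k\Gamma)^{-1}$ is well defined and is $O(\eta\eta')$. It satisfies
\[
\bar\Gamma_k-\bar\Gamma_{k-1}=\bar\Gamma_k\,\Delta H_k\,\bar\Gamma_{k-1}=\bar\Gamma_{k-1}\,\Delta H_k\,\bar\Gamma_{k-1}+O(\eta\eta'p^{-2}).
\]
Since $\Gamma_k$ is bounded on $\Omega_k$, Gr\"onwall's lemma gives $\E\one_{\Omega_k}\|\Gamma_k-\bar\Gamma_k\|\le C\eta\eta'p^{-1/2}$. Moreover,
\[
\frac{\det(I_2-H_k\Gamma)}{\det(I_2-H_{k-1}\Gamma)}=1-\frac{\bar\Gamma_{k-1}[i,i]}{n_i}.
\]
Take logarithms and sum over $k$, using $H_0=0$ and $H_N=I_2$. This gives
\begin{equation}\label{eq:g}
\E\one_{\Omega_N}\Bigl|\sum_kn_i^{-2}\ip{Q_k^\circ[i,i]}{Q_k^{\circ\prime}[i,i]}-\mathsf g(\theta,\theta')\Bigr|\le C\eta\eta'p^{-1/2}.
\end{equation}
Because the diagonal blocks are symmetric,
\[
\E_{k-1}[\xi_k\xi_k']=n_i^{-2}\Bigl(2\ip{Q^\circ[i,i]}{Q^{\circ\prime}[i,i]}+\kappa_i\sum_\alpha Q^\circ[i,i]_{\alpha\alpha}Q^{\circ\prime}[i,i]_{\alpha\alpha}\Bigr).
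\]
Thus \eqref{eq:g} and \eqref{eq:diag} prove \eqref{eq:qv}.

\emph{Step 3: the log determinant.} The $k$th increment of $\log\det(I+W_kT)$ is
\begin{multline*}
\log(1+y^\top Q^\circ y/\delta_i)-\log\det(I+Q^\circ[i,i]/n_i)\\
=\chi(\delta_i)+\log(1+e_k+\xi_k)-e_k+\frac{\|Q^\circ[i,i]\|_F^2}{2n_i^2}+O(\eta^3p^{-2}).
\end{multline*}
Summed over $k$, the terms $\chi(\delta_i)$ combine with $\log\det(I+T)$ to give $\bar\Lambda_\theta$. Since $1+e_k+\xi_k\ge1/C$,
\[
\log(1+e_k+\xi_k)-e_k=\xi_k-\tfrac12\xi_k^2+O\bigl(e_k^2+|e_k\xi_k|+\xi_k^2\min(1,|\xi_k|)\bigr).
\]
By \eqref{eq:star}, the first two errors sum to $O(\eta^2p^{-1/2})$ in $L^1$. By Lemma~\ref{lem:ui}, the variables $p\xi_k^2/\eta^2$ are uniformly integrable over $p$, $k$ and $\theta$. So the third error sums to $\eta^2o(1)$. Uniform integrability also gives $\E|\sum_k(\xi_k^2-\E_{k-1}\xi_k^2)|=\eta^2o(1)$: truncate $p\xi_k^2/\eta^2$ at a large constant and use the orthogonality of martingale differences. By \eqref{eq:qv} and \eqref{eq:g}, the second-order terms therefore total $-\frac12(2\mathsf g+\mathsf k)+\frac12\mathsf g$, up to the stated error. This proves \eqref{eq:exp}.
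\end{proof}

\subsection{Central limit theorem}

\begin{theorem}[Two-sample fluctuations]\label{thm:clt}
Under Assumption~\ref{ass:P},
\begin{equation}\label{eq:clt}
W_1\bigl(\operatorname{Law}(\A(S_0,S_1)-\bar\A),\,\N(\mathfrak m_p,\mathfrak v_p)\bigr)\longrightarrow0.
\end{equation}
In particular, $\E\A(S_0,S_1)=\bar\A+\mathfrak m_p+o(1)$. Furthermore,
\begin{equation}\label{eq:nondeg}
\mathfrak v_p\ge C^{-1}(2+\kappa_*)\bigl(p^{-1}\tr(\Sigma_0+\Sigma_1)\bigr)^4.
\end{equation}
\end{theorem}

\begin{proof}
For $M\ge2$, let $\nu^M$ consist of the atoms in \eqref{eq:nu} and the part of the integral with $t\in[0,Mr_1]\cup[1/M,M]$. We have $\eta_\theta\le3r_1+t$, $\omega(t)\le C/(t^2+r_1^2)$, $r_1\le C$ and $\tau_0r_1\le C$. Hence $\eta_\theta\le C_M$ on the support of $\nu^M$, and $\int\eta_\theta\dd|\nu^M|\le C_M$. On the remaining set, $\ell(s_\theta)\le C(r_1+\log^2(1+t))$, so
\[
\int\ell(s_\theta)\dd|\nu-\nu^M|\le C\int_{Mr_1}^\infty\frac{r_1}{t^2}\dd t+C\int_{t\notin[1/M,M]}\frac{\log^2(1+t)}{t^2}\dd t\le\frac{C\log^2M}M.
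\]
Let $X=\A(S_0,S_1)-\bar\A$, and define $X^M,\mathfrak m_p^M,\mathfrak v_p^M$ by using $\nu^M$ in place of $\nu$. By Proposition~\ref{prop:pencil} and Lemma~\ref{lem:kernel}, uniformly in $p$,
\begin{equation}\label{eq:trunc}
\|X-X^M\|_2+|\mathfrak m_p-\mathfrak m_p^M|+|\mathfrak v_p-\mathfrak v_p^M|\le CM^{-1}\log^2M.
\end{equation}

Put $\zeta_k=\int\xi_k(\theta)\dd\nu^M(\theta)$. Integrating Proposition~\ref{prop:exp} gives
\[
X^M=\mathfrak m_p^M+\sum_k\zeta_k+o_{\Pr}(1),\qquad\sum_k\E_{k-1}\zeta_k^2=\mathfrak v_p^M+o_{\Pr}(1).
\]
Each $\zeta_k$ is a centered quadratic form in $y_k$ whose matrix is predictable and has norm at most $C_M$. Lemma~\ref{lem:ui} therefore gives the Lindeberg condition. A martingale array that satisfies this condition, and whose total conditional variance converges in probability to a constant $v$, converges to $\N(0,v)$ \cite[Corollary~3.1]{HH}. Apply this along subsequences on which $\mathfrak m_p^M$ and $\mathfrak v_p^M$ converge, and then let $M\to\infty$ in \eqref{eq:trunc}. We obtain \eqref{eq:clt} in the bounded-Lipschitz metric. Both laws have bounded second moments, so the convergence also holds in $W_1$.

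To prove \eqref{eq:nondeg}, fix $p$ and $t\in(1,2]$, and let $m\to\infty$ in the $m$-fold model. With probability tending to one, $\|S_i\|\le C$. The second-moment formulas for Wishart matrices give
\[
m^{-1}\|S_0-S_1\|_F^2\to\|\Sigma_0-\Sigma_1\|_F^2+\sum_i(\tr\Sigma_i)^2/n_i
\]
in probability. Let $\bar\A(t)$ be the deterministic equivalent for the populations $t\Sigma_i$. Theorem~\ref{thm:main} and Lemma~\ref{lem:scale} yield
\[
\bar\A(t)-\bar\A(1)\ge C^{-1}(t-1)\sum_i(\tr\Sigma_i)^2/n_i.
\]
Under this scaling, $\bar\Lambda_\theta$ is $2p$-Lipschitz in $\log t$. Its minimizer is unique, so its derivative at $t=1$ is $\tr Q^\theta$. Dominated convergence gives
\[
\int\tr Q^\theta\dd\nu(\theta)\ge C^{-1}p^{-1}\bigl(\tr(\Sigma_0+\Sigma_1)\bigr)^2.
\]
Now use \eqref{eq:vlow} and the inequality $(\tr B)^2\le p\|B\|_F^2$.
\end{proof}

Suppose that neither entry law is Rademacher and that $\tr(\Sigma_0+\Sigma_1)\asymp p$. Then
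\[
\mathfrak v_p^{-1/2}\bigl(\A(S_0,S_1)-\bar\A-\mathfrak m_p\bigr)\Longrightarrow\N(0,1),
\]
and this includes the null case $\Sigma_0=\Sigma_1$. No deterministic centering can then reduce the $O(1)$ error in Theorem~\ref{thm:main} to $o(1)$.

\subsection{Penalty-scaling regimes}

For centered inputs of unit mass and $\tau_+=\tau_0+\tau_1$, the transported mass is $e^{-\A/\tau_+}$ and the KL-UOT value is $\mathcal U=\tau_+(1-e^{-\A/\tau_+})$ \cite[Proposition~2.1]{YZ}. At fixed penalties, Theorem~\ref{thm:clt} shows that the plug-in mass, divided by $e^{-\bar\A/\tau_+}$, is asymptotically log-normal. For growing penalties, one statement covers the subcritical, critical and supercritical scales of \cite[Section~5]{YZ}.

\begin{corollary}[Fluctuations of the value]
Let Assumption~\ref{ass:P} hold with $\tau_+\to\infty$. Evaluate $\mathcal U$ at $(S_0,S_1)$, and put $\bar{\mathcal U}=\tau_+(1-e^{-\bar\A/\tau_+})$. Then the bounded-Lipschitz distance between the law of $e^{\bar\A/\tau_+}(\mathcal U-\bar{\mathcal U})$ and $\N(\mathfrak m_p,\mathfrak v_p)$ tends to zero.
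\end{corollary}

\begin{proof}
The variable equals $\tau_+(1-e^{-X/\tau_+})$, where $X=\A(S_0,S_1)-\bar\A$ is tight. It is therefore $X+o_{\Pr}(1)$.
\end{proof}

\section{Fixed-penalty estimation}\label{sec:est}

In logarithmic coordinates, \eqref{eq:de} is an infimal convolution, and it can be inverted when $p<n_i$. Inverting a deterministic equivalent is the principle behind the estimators of Mestre \cite{Mestre} and of \cite{TC}. Here it leads to
\begin{equation}\label{eq:est}
\widehat\Lambda_\theta=\max_{1-p/n_i\le t_i\le1}\bigl\{\Lambda_\theta(S_0/t_0,S_1/t_1)-n_0\chi(t_0)-n_1\chi(t_1)\bigr\},\qquad\widehat\A=\int\widehat\Lambda_\theta\dd\nu(\theta).
\end{equation}

\begin{theorem}[Rate-optimal estimation]\label{thm:est}
Let Assumption~\ref{ass:Q} hold, and let $p/n_i\le\varrho<1$. For all $\Sigma_0,\Sigma_1\succeq0$ and $\tau_0\ge\tau_1>0$,
\[
\|\widehat\A-\A(\Sigma_0,\Sigma_1)\|_2\le C_{K,\varrho}\,\tau_0\bigl(1+\ell(\sigma/\tau_1)\bigr).
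\]
For fixed penalties and bounded spectra, $\widehat\A/p$ thus has root mean square error $O(1/p)$. For fixed penalties, Gaussian data and $n_i\asymp p$, no estimator of $\A(\Sigma_0,\Sigma_1)/p$ has error $o(1/p)$ uniformly over $I\preceq\Sigma_i\preceq4I$.
\end{theorem}

\begin{proof}
Fix $\theta$. For $v\in\R^2$, let $f(v)$, $\hat f(v)$ and $\bar f(v)$ be the values of $\Lambda_\theta(\Sigma_0,\Sigma_1)$, $\Lambda_\theta(S_0,S_1)$ and $\bar\Lambda_\theta$ after $\Sigma_i$ and $S_i$ are multiplied by $e^{v_i}$. Put
\[
\Psi(w)=\sum_in_i\chi(e^{w_i}),\qquad |w|_*^2=\sum_in_iw_i^2,\qquad\mathcal B=\prod_i[\log(1-p/n_i),0].
\]
Then $\bar f(v)=\min_w\{f(v+w)+\Psi(w)\}$ and $\widehat\Lambda_\theta=\max_{w\in\mathcal B}\{\hat f(-w)-\Psi(w)\}$.

Define $w^*$ by $e^{w_i^*}=1-\partial_if(0)/n_i$. By Lemma~\ref{lem:lin}, $w^*\in\mathcal B$. Since $\nabla f(0)+\nabla\Psi(w^*)=0$, convexity gives $\bar f(-w^*)=f(0)+\Psi(w^*)$. Hence
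\[
\widehat\Lambda_\theta-f(0)\ge\hat f(-w^*)-\bar f(-w^*).
\]
By Proposition~\ref{prop:pencil}, the negative part of $\widehat\Lambda_\theta-f(0)$ has $L^2$ norm at most $C_{K,\varrho}\ell(s_\theta)$.

For the positive part, let $w\in\mathcal B$, $\lambda=(1-\varrho)/2$ and $h=-\lambda(w-w^*)$. On $\mathcal B$, the Hessian of $\Psi$ lies between $2\lambda\diag(n_0,n_1)$ and $\diag(n_0,n_1)$. Also $\nabla^2f\preceq\diag(n_0,n_1)$. Taylor's formula gives
\begin{align*}
\bar f(-w)-\Psi(w)&\le f(h)+\Psi(w+h)-\Psi(w)\\
&\le f(0)+h\cdot(\nabla\Psi(w)-\nabla\Psi(w^*))+|h|_*^2\le f(0)-\lambda^2|w-w^*|_*^2.
\end{align*}
Divide the $i$th side of $\mathcal B$ into the smallest number of equal intervals of length at most $n_i^{-1/2}$, and let $\mathcal G$ be the resulting grid. On a cell with center $w'$, the function $\hat f(-w)-\Psi(w)+\frac12|w-w'|_*^2$ is convex. So the maximum over $\mathcal B$ exceeds the maximum over $\mathcal G$ by at most $1$. Proposition~\ref{prop:annealed} and Lemma~\ref{lem:stat} give $\E e^{\hat f-\bar f}\le(1-\varrho)^{-2}$ at every point. Therefore
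\[
\E e^{\widehat\Lambda_\theta-f(0)}\le e\,(1-\varrho)^{-2}\sum_{w\in\mathcal G}e^{-\lambda^2|w-w^*|_*^2}\le C_\varrho.
\]
It follows that $\|\widehat\Lambda_\theta-f(0)\|_2\le C_{K,\varrho}(1+\ell(s_\theta))$. Integrate this against $|\nu|$, whose mass is at most $2\tau_0$, and use \eqref{eq:int}.

For the lower bound, compare the pairs $(I,2I)$ and $(1+1/p)(I,2I)$. The KL divergence between the two laws of the data is $O((n_0+n_1)p\cdot p^{-2})=O(1)$. By Lemma~\ref{lem:scale}, the two actions differ by at least a positive constant. Le Cam's two-point argument completes the proof.
\end{proof}

\section{Conclusion}

The Gaussian KL-UOT action is a signed mixture of pencil log determinants, and sampling noise affects each of them, to leading order, through two scalars. This gives a deterministic equivalent for every population pair, Gaussian fluctuations of order one, and a bias correction at fixed penalties. Both extensions proposed in \cite[Section~7]{YZ} are thereby obtained for the action, without Gaussian sampling or equal penalties.

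We have not obtained a rate in the CLT, or a CLT for unbounded population spectra. The estimator requires $p<n_i$, and the best rate of estimation beyond that range remains to be determined.

\appendix
\section{Auxiliary estimates}\label{app}

\begin{lemma}[Uniform integrability]\label{lem:ui}
Let $x\in\R^p$ have i.i.d.\ entries from a fixed standardized law with finite fourth moment. The variables $p^{-1}(x^\top Bx-\tr B)^2$, for $p\ge1$ and $\|B\|\le1$, are uniformly integrable.
\end{lemma}

\begin{proof}
Given $\epsilon\in(0,1)$, truncate and center the entries to write $x=x'+x''$. Here both vectors are centered, the entries of $x'$ are bounded, and those of $x''$ have $L^4$ norm at most $\epsilon$. For bounded independent centered entries, the moment inequality for quadratic forms \cite[Lemma~B.26]{BS10} gives
\[
\E|x'^\top Bx'-\E x'^\top Bx'|^4\le C_\epsilon\|B\|_F^4\le C_\epsilon p^2.
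\]
The pairs $(x'_\alpha,x''_\alpha)$ are independent. Separating diagonal from off-diagonal terms shows that each of the other three bilinear forms has variance at most $C\epsilon^2\|B\|_F^2$. Thus $p^{-1/2}(x^\top Bx-\tr B)$ lies within $C\epsilon$ in $L^2$ of a family bounded in $L^4$. This proves the claim.
\end{proof}

\begin{lemma}[Growth under dilation]\label{lem:scale}
Let $0\preceq A_i\preceq KI$, $K^{-1}\le\tau_1\le\tau_0\le K\tau_1$ and $1\le t\le2$. Then
\[
\A(tA_0,tA_1)-\A(A_0,A_1)\ge C_K^{-1}(t-1)\|A_0-A_1\|_F^2.
\]
\end{lemma}

\begin{proof}
By continuity we may assume $A_i\succ0$. Put $B_i=tA_i$, and let $V_0,V_1,L$ be as in Proposition~\ref{prop:YZ}(i) for $(B_0,B_1)$. The pair $(V_0/t,V_1/t)$ is admissible for $(A_0,A_1)$ and has the same KL terms. So the left side is at least
\[
(1-1/t)\,d_B^2(V_0,V_1)=(1-1/t)\|(I-L)V_0^{1/2}\|_F^2.
\]
Combining the two stationarity equations by means of $V_0^{-1}=LV_1^{-1}L$ gives
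\[
(r_0+r_1)V_0^{-1}=r_1B_0^{-1}+r_0LB_1^{-1}L+r_0r_1(I-L)^2\succeq r_1B_0^{-1}.
\]
Hence $\|V_0\|\le C_K$. By symmetry, $\|V_0^{1/2}L\|^2=\|V_1\|\le C_K$. The stationarity equations also give
\[
B_0-B_1=r_0B_0(I-L)V_0+V_0(I-L)+(I+r_1B_1)(I-L)V_0L.
\]
Therefore $\|B_0-B_1\|_F\le C_K\|(I-L)V_0^{1/2}\|_F$, and the lemma follows.
\end{proof}

\end{document}
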